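\documentclass[12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,xcolor,enumitem,mdframed,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\definecolor{defblue}{rgb}{0.1,0.1,0.7}
\newcommand{\defi}[1]{\textcolor{defblue}{\emph{#1}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newenvironment{algo}[1]{\begin{mdframed}\refstepcounter{theorem}\textbf{Algorithm \thetheorem} \emph{(#1)}.}{\end{mdframed}}

\title[One round of queries for matroid bases]{Matroid Bases with Uncertain Weights: One Round of Unit-Cost Queries Is Nearly Optimal in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

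\begin{abstract}
We consider the selection of a minimum-weight basis of a matroid when each weight is only known to lie in an interval and can be revealed by a query of unit cost. The regret of a basis is its weight minus the optimum. Let $\delta$ be the smallest worst-case regret that a deterministic adaptive strategy can guarantee with $k$ queries.

For every $\eps\in(0,1]$, we compute in polynomial time a set of $\cO(k/\eps^2)$ elements whose weights, queried in a single round, determine a basis of regret at most $(1+\eps)\delta$. A basis of regret at most $(2+2\eps)\delta$ can then be found in polynomial time. We also show that some set of $2k$ queries guarantees regret $3\delta$. In particular, if $k$ adaptive queries always find an optimal basis, then so do $2k$ non-adaptive ones. Already for spanning trees, this factor $2$ is best possible, and regret $(1+\eps)\delta$ can require $\Omega(k/\eps)$ non-adaptive queries.

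The proofs extend thresholds of inclusion and exclusion from single elements to sets, where they become two submodular functions.

Both the matroid structure and the unit costs are needed. For shortest paths and bipartite perfect matchings, adaptivity can save an exponential number of queries. With query costs in $\{0,1\}$, the non-adaptive problem on transversal matroids is NP-hard to approximate, even if the regret bound is relaxed by a polynomial factor.
\end{abstract}

\maketitle

\section{Introduction}

An instance of \defi{set selection with uncertain weights} has a ground set $E$, a family $\cF\subseteq 2^E$ of feasible sets, and an interval $I_e=[\ell_e,h_e]$ for every $e\in E$. A \defi{realization} is a vector $w\in\prod_{e}I_e$. One realization is the true weight vector, and we would like to pick a feasible set of minimum true weight. A \defi{query} to $e$ reveals $w_e$. We write $d_e:=h_e-\ell_e$, and call $e$ \defi{trivial} if $d_e=0$. Except in Section~\ref{sec:beyond}, $\cF$ is the family of bases of a matroid. The main example is the family of spanning trees of a graph.

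Merino and Soto~\cite{MS19} and D\"urr, Merino, Soto and Verschae~\cite{DMSV24} studied the setting in which all queries are made at once. They call a set $Q$ \defi{admissible} if, for all possible answers, some feasible set is optimal regardless of the weights outside $Q$. For matroids they find a cheapest admissible query in polynomial time.

Two questions remain. First, admissibility demands exact optimality, so an element may have to be queried even if its effect on the objective is negligible. What should we query when the budget is too small for that? Second, how much is lost by committing to all queries in advance? In this direction, D\"urr et al.\ propose to study strategies with several rounds. We address the two questions together.

\subsection{Queries with bounded regret}

Let $\OPT(w):=\min_{B\in\cF}w(B)$. The \defi{regret} of $B\in\cF$ is $\reg(B,w):=w(B)-\OPT(w)$. For a realization $w$ and $Q\subseteq E$, let $\Omega(w,Q)$ be the set of realizations that agree with $w$ on $Q$. We define
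\[
\rho(w,Q):=\min_{B\in\cF}\ \max_{w'\in\Omega(w,Q)}\reg(B,w'),
\qquad
\rho(Q):=\sup_w\rho(w,Q).
\]
Thus $\rho(Q)$ is the regret that can be guaranteed by querying $Q$ in one round, and $Q$ is admissible exactly when $\rho(Q)=0$. Enlarging $Q$ never increases $\rho$.

An \defi{adaptive} strategy chooses each query after seeing the previous answers. We compare against the following benchmark:
\[
\delta_k:=\sup_w\ \min_{|S|\le k}\ \rho(w,S).
\]
Here $S$ may depend on all true weights. If a deterministic strategy queries $S$ on input $w$, it returns the same solution on all of $\Omega(w,S)$. Hence every such strategy with at most $k$ queries has worst-case regret at least $\delta_k$, whatever its number of rounds and its running time.

Our guarantees compare worst cases over the realizations of a given instance. They are not competitive ratios, which compare costs on each realization separately.

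\subsection{Our contribution}

We show that, on matroids, one round comes close to this benchmark. In algorithmic statements, the numbers are rational and the matroid is given by an independence oracle.

\begin{itemize}
\item Given $k\ge1$ and $\eps\in(0,1]$, we compute in polynomial time a set $Q$ with
\[
|Q|\le 110k/\eps^2\qquad\text{and}\qquad\rho(Q)\le(1+\eps)\delta_k
\]
(Theorem~\ref{thm:main}). This is our main result. It holds although computing $\rho(\emptyset)$ is already NP-hard.
\item There is always a set $Q$ with $|Q|\le 2k$ and $\rho(Q)\le3\delta_k$ (Theorem~\ref{thm:two}). So, for finding an optimal basis, no number of rounds saves more than half of the queries in the worst case.
\item For every $\gamma>0$, a polynomial-time algorithm makes at most $(2+\gamma)k$ queries in one round and returns a basis of regret at most $(3+12/\gamma)\delta_k$ (Theorem~\ref{thm:greedy}).
\end{itemize}

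The argument has three steps. We first turn the thresholds of~\cite{DMSV24} into two submodular functions that bound the regret of leaving a set unqueried. A basis exchange then shows that two realizations, all weights low and all weights high, are nearly the hardest ones. Finally, we minimize a priced sum of the two functions. At a minimizer, no $k$ further queries can be of much use, whatever the answers on $Q$ were.

We complement these results as follows.

\begin{itemize}
\item For spanning trees, the factor $2$ cannot be lowered, and regret $(1+\eps)\delta_k$ can require $\Omega(k/\eps)$ queries (Theorems~\ref{thm:tight-two} and~\ref{thm:tight-eps}). We do not close the gap between $1/\eps$ and $1/\eps^2$.
\item For shortest paths in series-parallel networks and for bipartite perfect matchings, the gap is exponential (Theorem~\ref{thm:paths}). It is also exponential in every class of equicardinal set systems that is closed under $2$-sums and contains $U_{1,3}$ and a non-matroid (Theorem~\ref{thm:converse}).
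\item With query costs in $\{0,1\}$, the gap is unbounded for matroids. For transversal matroids, the cheapest query of bounded regret is then NP-hard to approximate, even with polynomially larger regret (Observation~\ref{obs:costs} and Theorem~\ref{thm:hard}).
\end{itemize}

\subsection{Further related work}

\textbf{The price of obliviousness.}
The closest earlier result is due to Feder, Motwani, Panigrahy, Olston and Widom~\cite{FMPOW03}. They estimate the value of an order statistic up to an additive error, and compare the best non-adaptive strategy with the worst case of the best adaptive one. The ratio is at most two for unit costs and unbounded for general costs. We take this comparison from their work. Our problem asks for a solution rather than a value, in an arbitrary matroid. Non-adaptive estimation of shortest path lengths is studied in~\cite{FMOOP07}.

\textbf{Adaptive queries.}
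The model goes back to Kahan~\cite{Kah91}. For open intervals, there are $2$-competitive algorithms for spanning trees~\cite{EHKMR08} and matroids~\cite{EHK16}. Optimal certificates for known weights are computed in~\cite{DHMS25}, and limited adaptivity is studied in~\cite{Mei18,EHL21}. For the expected number of queries under random binary weights, the adaptivity gap of spanning trees is polynomial~\cite{DHKS26}.

\textbf{Min-max regret.}
Computing $\rho(\emptyset)$ is the min-max regret problem, which is NP-hard for spanning trees~\cite{AL04,AV04}. Kasperski and Zieli\'nski~\cite{KZ06} showed that an optimal solution for the interval midpoints is a $2$-approximation. Our pricing step is a Lagrangian relaxation, and it uses optimality of a minimizer in the way familiar from network strength~\cite{Cun85}.

\section{Threshold preliminaries}\label{sec:prelim}

\subsection{Thresholds of elements}

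The \defi{threshold} of $e$ under $w$ is
\[
T_e(w):=\min_{C\text{ circuit},\ e\in C}\ \max_{f\in C-e}w_f,
\]
where $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. It does not depend on $w_e$, and it is non-decreasing in the other weights. The element $e$ lies in all optimal bases if $w_e<T_e(w)$ and in none if $w_e>T_e(w)$. The thresholds of inclusion and exclusion of~\cite{DMSV24} are $T_e^+=T_e(\ell)$ and $T_e^-=T_e(h)$.

Let $\OPT^*(w):=w(E)-\OPT(w)$. Raising $w_e$ from $a$ to $b$ increases $\OPT$ by the length of $[a,b]\cap(-\infty,T_e(w))$, and it increases $\OPT^*$ by the length of the rest of $[a,b]$. So both functions are non-decreasing.

We write $w[X\gets v]$ for the vector that equals $v$ on $X$ and $w$ elsewhere. Raising the elements of $X$ one at a time shows that, for realizations $v\le w$,
\begin{equation}\label{eq:diff}
\OPT(v[X\gets h])-\OPT(v[X\gets\ell])\ \le\ \OPT(w[X\gets h])-\OPT(w[X\gets\ell]).
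\end{equation}
The reverse inequality holds for $\OPT^*$.

We use three standard facts about regret. The first two follow from the formula $\reg(B,w)=\max_{B'}\big(w(B\setminus B')-w(B'\setminus B)\big)$, and the third from the greedy algorithm.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} The maximum of $\reg(B,\cdot)$ on $\Omega(w,Q)$ is attained by taking $h$ on $B\setminus Q$ and $\ell$ on $E\setminus(B\cup Q)$.
\item\label{F2} $|\reg(B,w)-\reg(B,w')|\le\|w-w'\|_1$.
\item\label{F3} Let $r$ be the rank function and $W_\theta:=\{e\mid w_e\le\theta\}$. Then
\[
\reg(B,w)=\int\big(r(W_\theta)-|B\cap W_\theta|\big)\,d\theta,
\]
and the integrand is non-negative.
\end{enumerate}

\subsection{Thresholds of sets}

For $X\subseteq E$, we define the \defi{loss of exclusion} and the \defi{loss of inclusion} by
\[
\alpha(X):=\OPT(h)-\OPT(h[X\gets\ell]),\qquad
\beta(X):=\OPT^*(\ell[X\gets h])-\OPT^*(\ell).
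\]
We write $\alpha(X\mid Z):=\alpha(X\cup Z)-\alpha(Z)$, and likewise for $\beta$. Both functions are non-decreasing, vanish on $\emptyset$, and are at most $d(X)$. By~\eqref{eq:diff}, they are submodular, and hence subadditive. On single elements,
\[
\alpha(e)=\max\{0,\min\{h_e,T_e^-\}-\ell_e\},\qquad
\beta(e)=\max\{0,h_e-\max\{\ell_e,T_e^+\}\}.
\]
In the terminology of~\cite{DMSV24}, a non-trivial element is \defi{red} if $\alpha(e)=0$, \defi{blue} if $\beta(e)=0$, and \defi{uncolored} otherwise. Let $Q^*$ be the set of uncolored elements. It is shown in~\cite[Section~3]{DMSV24} that a set is admissible if and only if it contains $Q^*$.

The two losses control how regret changes when weights move.

\begin{lemma}\label{lem:move}
Let $B$ be a basis, let $w,w'$ be realizations that agree outside $X$, and let $Z\subseteq E\setminus X$.
\begin{enumerate}[label=(\alph*)]
\item If $w'\le w$ and $w=\ell$ on $Z$, then
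\[
\reg(B,w')-\reg(B,w)\le\alpha(X\mid Z)-(w-w')(B).
\]
\item If $w'\ge w$ and $w=h$ on $Z$, then
\[
\reg(B,w')-\reg(B,w)\le\beta(X\mid Z)-(w'-w)(E\setminus B).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the left side equals $\OPT(w)-\OPT(w')-(w-w')(B)$. By monotonicity,
\[
\OPT(w)-\OPT(w')\le\OPT(w[X\gets h])-\OPT(w[X\gets\ell]).
\]
Since $w\le h[Z\gets\ell]$, inequality~\eqref{eq:diff} bounds this by $\alpha(X\mid Z)$.

In (b), the left side equals $\OPT^*(w')-\OPT^*(w)-(w'-w)(E\setminus B)$. The same argument applies to $\OPT^*$, using $w\ge\ell[Z\gets h]$ and the reverse of~\eqref{eq:diff}.
\end{proof}

We will work with partitions $(Q,R,L,N)$ of $E$. The set $Q$ is queried, $R$ is treated as red, $L$ is treated as blue, and $N$ is treated as narrow. The \defi{default completion} $w^\circ$ of a realization $w$ equals $w$ on $Q$, $h$ on $R$, $\ell$ on $L$, and $(\ell+h)/2$ on $N$. It depends only on the answers to the queries.

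\begin{lemma}\label{lem:partition}
Every $w^\circ$-optimal basis has regret at most $\alpha(R)+\beta(L)+d(N)/2$ on all of $\Omega(w,Q)$. In particular, $\rho(Q)\le\alpha(R)+\beta(L)+d(N)/2$.
\end{lemma}

\begin{proof}
The basis has regret $0$ under $w^\circ$. To reach any realization in $\Omega(w,Q)$, we lower weights in $R$, raise weights in $L$, and move each $e\in N$ by at most $d_e/2$. Apply Lemma~\ref{lem:move} with $Z=\emptyset$ to the first two steps and~\ref{F2} to the third.
\end{proof}

\section{From adaptive to non-adaptive queries}\label{sec:main}

\subsection{Twice as many queries}

We need the multiple exchange theorem of Greene~\cite{Gre73}: for bases $B_1,B_2$ and $X\subseteq B_1\setminus B_2$, there is $Y\subseteq B_2\setminus B_1$ such that $(B_1\setminus X)\cup Y$ and $(B_2\setminus Y)\cup X$ are both bases.

\begin{lemma}\label{lem:two}
Let $S_1,S_2\subseteq E$, and put $\rho_1:=\rho(\ell,S_1)$ and $\rho_2:=\rho(h,S_2)$. There is a partition $(Q,R,L,N)$ of $E$ with
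\[
|Q|\le|S_1|+|S_2|,\qquad\beta(L)\le\rho_1,\qquad\alpha(R)\le\rho_2,\qquad d(N)\le\rho_1+\rho_2.
\]
\end{lemma}

\begin{proof}
Let $B_1$ and $B_2$ be bases that attain $\rho_1$ and $\rho_2$. Put $J:=S_1\cap S_2$ and $X:=J\cap(B_1\setminus B_2)$, and let $Y$ be given by the multiple exchange theorem. Define
\[
Q:=S_1\cup S_2\cup Y,\quad
L:=B_1\setminus Q,\quad
R:=E\setminus(B_1\cup B_2\cup Q),\quad
N:=B_2\setminus(B_1\cup Q).
\]
Since $|Y|=|X|\le|J|$, we have $|Q|\le|S_1|+|S_2|$.

The realization $\ell[L\gets h]$ lies in $\Omega(\ell,S_1)$, and $L\subseteq B_1$. Therefore,
\[
\rho_1\ge\ell(B_1)+d(L)-\OPT(\ell[L\gets h])\ge\beta(L).
\]
Similarly, $h[R\gets\ell]$ lies in $\Omega(h,S_2)$, and $R\cap B_2=\emptyset$. Therefore,
\[
\rho_2\ge h(B_2)-\OPT(h[R\gets\ell])\ge\alpha(R).
\]

It remains to bound $d(N)$. Let $U_1:=B_1\setminus(B_2\cup X)$ and $U_2:=B_2\setminus(B_1\cup Y)$. The two bases produced by the exchange are
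\[
(B_2\setminus U_2)\cup U_1\qquad\text{and}\qquad(B_1\setminus U_1)\cup U_2.
\]
Consider $x:=h[S_1\cup N\gets\ell]\in\Omega(\ell,S_1)$ and $y:=h[S_1\setminus S_2\gets\ell]\in\Omega(h,S_2)$. Comparing $B_1$ and $B_2$ with these two bases gives
\[
x(U_1)-x(U_2)\le\rho_1,\qquad y(U_2)-y(U_1)\le\rho_2.
\]
The vector $y-x$ equals $d$ on $J\cup N$ and vanishes elsewhere. Moreover, $U_1$ avoids $J\cup N$, and $N\subseteq U_2$. Adding the two inequalities yields $d(N)\le\rho_1+\rho_2$.
\end{proof}

\begin{theorem}\label{thm:two}
For every matroid instance and every $k$, there is a set $Q$ with $|Q|\le2k$ and $\rho(Q)\le3\delta_k$. In particular, if $\delta_k=0$, then $|Q^*|\le2k$.
\end{theorem}

\begin{proof}
Choose $S_1,S_2$ of size at most $k$ with $\rho(\ell,S_1)\le\delta_k$ and $\rho(h,S_2)\le\delta_k$. Then apply Lemmas~\ref{lem:two} and~\ref{lem:partition}.
\end{proof}

\subsection{Computing a partition}

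We do not know the sets $S_1$ and $S_2$. Instead, we charge a price for every element that is treated as neither red nor blue, and we minimize the total.

\begin{algo}{Priced partition, with parameters $\mu>0$ and $0<\eta\le1/2$}\label{alg:price}
\begin{enumerate}[leftmargin=8mm,noitemsep]
\item Set $p_e\gets\min\{\mu,\eta d_e\}$ for every $e\in E$.
\item Find disjoint sets $R,L$ that minimize $\alpha(R)+\beta(L)+p(E\setminus(R\cup L))$.
\item Set $Q\gets\{e\notin R\cup L\mid\eta d_e>\mu\}$ and $N\gets E\setminus(Q\cup R\cup L)$.
\item \emph{Return} $(Q,R,L,N)$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:price}
Algorithm~\ref{alg:price} runs in polynomial time. For every $k$, its output satisfies
\begin{equation}\label{eq:value}
\alpha(R)+\beta(L)+\mu|Q|+\eta\,d(N)\le3\delta_k+2\mu k.
\end{equation}
Moreover, for all $A\subseteq R$ and $A'\subseteq L$,
\begin{equation}\label{eq:local}
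\alpha(R)-\alpha(R\setminus A)\le p(A),\qquad\beta(L)-\beta(L\setminus A')\le p(A').
\end{equation}
\end{lemma}

\begin{proof}
The greedy algorithm evaluates $\alpha$ and $\beta$. The function
\[
\hat\alpha(X):=\min_{R\subseteq X}\big(\alpha(R)+p(X\setminus R)\big)
\]
is the convolution of a submodular and a modular function, so it is submodular. Step~2 amounts to minimizing the submodular function $\hat\alpha(X)+\beta(E\setminus X)$. Both this minimization and each evaluation of $\hat\alpha$ take polynomial time~\cite[Chapter~45]{Sch03}.

The left side of~\eqref{eq:value} is the minimum found in Step~2. The partition of Lemma~\ref{lem:two}, with $S_1,S_2$ as in Theorem~\ref{thm:two}, has value at most $2\delta_k+2\mu k+2\eta\delta_k$. This proves~\eqref{eq:value}. Finally, \eqref{eq:local} says that removing $A$ from $R$, or $A'$ from $L$, does not decrease the objective.
\end{proof}

To select $\mu$, we first dispose of the case of tiny regret.

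\begin{lemma}\label{lem:grid}
Suppose that all endpoints are integers and that $|Q^*|>2k$. Then there is an integer $j$ with $0\le j\le\lceil\log_2d(E)\rceil$ and $\delta_k\le2^j<2\delta_k$.
\end{lemma}

\begin{proof}
By~\ref{F2}, we have $\delta_k\le d(E)$, so it suffices to show $\delta_k\ge1$. By~\ref{F1}, all values $\rho(\ell,S)$ and $\rho(h,S)$ are integers. If $\delta_k<1$, then Lemma~\ref{lem:two} applies with $\rho_1=\rho_2=0$ and $|S_1|,|S_2|\le k$. It gives an admissible query of size at most $2k$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:greedy}
Given a matroid instance, $k\ge1$ and $\gamma>0$, a polynomial-time algorithm makes at most $(2+\gamma)k$ queries in one round and returns a basis of regret at most $(3+12/\gamma)\delta_k$.
\end{theorem}

\begin{proof}
Scale the endpoints to integers. If $|Q^*|\le2k$, we query $Q^*$ and apply Lemma~\ref{lem:partition} with $\alpha(R)=\beta(L)=d(N)=0$.

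Otherwise, run Algorithm~\ref{alg:price} with $\eta=1/2$ and $\mu=3\cdot2^j/(\gamma k)$ for $j=0,1,\dots$, and stop as soon as $|Q|\le(2+\gamma)k$. By~\eqref{eq:value}, this condition holds whenever $2^j\ge\delta_k$. By Lemma~\ref{lem:grid}, we stop after polynomially many steps, with $2^j<2\delta_k$. Query $Q$ and return a $w^\circ$-optimal basis. By Lemma~\ref{lem:partition} and~\eqref{eq:value}, its regret is at most $3\delta_k+2\mu k\le(3+12/\gamma)\delta_k$.
\end{proof}

\subsection{Nearly the same regret}

The bound of Lemma~\ref{lem:partition} adds up losses that occur in different realizations. To avoid this waste, we select the basis differently. After querying $Q$, we imitate the benchmark on the default completion $w^\circ$. Its queries outside $Q$ receive invented answers, and the next lemma shows that this does little harm.

\begin{lemma}\label{lem:simulate}
Let $(Q,R,L,N)$ be the output of Algorithm~\ref{alg:price}. For every realization $w$ and every $S\subseteq E$,
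\[
\rho(w,Q)\le(1+\eta)\,\rho(w^\circ,S)+\frac{\mu|S|}{2\eta}+\eta\big(\alpha(R)+\beta(L)\big).
\]
\end{lemma}

\begin{proof}
Let $\delta:=\rho(w^\circ,S)$, and let $B$ be a basis that attains it.

We first show that $B$ mostly respects the colors, in the sense that
\begin{equation}\label{eq:colors}
d(R\cap B)+d(L\setminus B)\le\delta+\alpha(R)+\beta(L).
\end{equation}
We have $\reg(B,w^\circ)\le\delta$. Starting from $w^\circ$, lower $R\cap B$ from $h$ to $\ell$, and then raise $L\setminus B$ from $\ell$ to $h$. By Lemma~\ref{lem:move} with $Z=\emptyset$, the regret of $B$ is now at most
\[
\delta+\alpha(R)-d(R\cap B)+\beta(L)-d(L\setminus B).
\]
Regret is non-negative, so~\eqref{eq:colors} follows.

Next, let $z\in\Omega(w,Q)$ be the worst realization for $B$ described in~\ref{F1}, and let $z':=z[S\gets w^\circ]$. Since $z'\in\Omega(w^\circ,S)$, we have $\reg(B,z')\le\delta$. The vectors $z$ and $z'$ can differ only on
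\[
X_R:=(S\cap R)\setminus B,\qquad X_L:=S\cap L\cap B,\qquad X_N:=S\cap N.
\]
We pass from $z'$ to $z$ in three steps.
\begin{itemize}
\item We lower $X_R$. The set $Z_R:=R\setminus(B\cup S)$ is at its lower endpoints throughout. By Lemma~\ref{lem:move}(a) and~\eqref{eq:local}, the regret grows by at most
\[
\alpha(X_R\mid Z_R)\le\alpha(R)-\alpha(Z_R)\le p(R\setminus Z_R)\le\mu|S\cap R|+\eta\,d(R\cap B).
\]
\item We raise $X_L$. The set $Z_L:=(L\cap B)\setminus S$ is at its upper endpoints throughout. By Lemma~\ref{lem:move}(b) and~\eqref{eq:local}, the regret grows by at most
\[
\beta(X_L\mid Z_L)\le\beta(L)-\beta(Z_L)\le p(L\setminus Z_L)\le\mu|S\cap L|+\eta\,d(L\setminus B).
\]
\item We move each $e\in X_N$ by $d_e/2\le\mu/(2\eta)$. By~\ref{F2}, the regret grows by at most $\mu|S\cap N|/(2\eta)$.
\end{itemize}
Since $\mu\le\mu/(2\eta)$, we obtain
\[
\rho(w,Q)\le\reg(B,z)\le\delta+\frac{\mu|S|}{2\eta}+\eta\big(d(R\cap B)+d(L\setminus B)\big).
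\]
Substituting~\eqref{eq:colors} completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Given a matroid instance, $k\ge1$ and $\eps\in(0,1]$, we can compute in polynomial time a set $Q$ with $|Q|\le110k/\eps^2$ and $\rho(Q)\le(1+\eps)\delta_k$.
\end{theorem}

\begin{proof}
Scale the endpoints to integers. If $|Q^*|\le2k$, return $Q^*$. Otherwise, put $\eta:=\eps/6$, and run Algorithm~\ref{alg:price} with $\mu=\eta^22^j/k$ for $j=0,1,\dots$. Return the first set $Q$ with
\[
|Q|\le(3/\eta^2+2)k.
\]
This bound is at most $110k/\eps^2$. By~\eqref{eq:value}, it is met whenever $2^j\ge\delta_k$. By Lemma~\ref{lem:grid}, we stop after polynomially many steps, with $\mu k\le2\eta^2\delta_k$.

Let $w$ be any realization. By the definition of $\delta_k$, there is a set $S$ with $|S|\le k$ and $\rho(w^\circ,S)\le\delta_k$. Lemma~\ref{lem:simulate} and~\eqref{eq:value} give
\[
\rho(w,Q)\le(1+\eta)\delta_k+\frac{\mu k}{2\eta}+\eta(3\delta_k+2\mu k)
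\le(1+5\eta+4\eta^3)\delta_k\le(1+\eps)\delta_k.\qedhere
\]
\end{proof}

Once the answers are known, finding the best basis is a min-max regret problem without queries. The midpoint algorithm~\cite{KZ06} returns a basis of regret at most $(2+2\eps)\delta_k$ in polynomial time. Any better approximation for that problem carries over in the same way.

The budget need not be known in advance.

\begin{corollary}
Given a matroid instance and $\eps\in(0,1]$, we can order $E$ in polynomial time so that, for every $k\ge1$, querying the first $\min\{|E|,\lfloor440k/\eps^2\rfloor\}$ elements guarantees regret at most $(1+\eps)\delta_k$.
\end{corollary}

\begin{proof}
List the sets of Theorem~\ref{thm:main} for the budgets $1,2,4,\dots,2^{\lceil\log_2|E|\rceil}$ without repeating elements, followed by the rest of $E$. For $k\le|E|$, use the budget that lies in $[k,2k)$. The budgets up to that one sum to less than $4k$.
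\end{proof}

\section{Minimum spanning trees}\label{sec:mst}

Our two lower bounds use the same \defi{gadget}. It has terminals $s,t$, a middle vertex $z$, and three kinds of edges:
\begin{itemize}
\item two \defi{long} edges $x=sz$ and $x'=zt$, with interval $[0,5]$;
\item a \defi{chain} $C$, which is an $s$-$t$ path through new vertices whose edges have interval $[1,2]$;
\item a \defi{bundle} $P$ of parallel edges $sz$, with interval $[3,4]$.
\end{itemize}

\begin{theorem}\label{thm:tight-two}
For every $k\ge4$, there is a graph in which $k$ queries in two rounds always find a minimum spanning tree, while $|Q^*|=2k-2$.
\end{theorem}

\begin{proof}
Take one gadget with $|C|=|P|=k-2$. Every edge satisfies $T_e^+\le1<h_e$ and $T_e^-\ge4>\ell_e$, so all $2k-2$ edges are uncolored.

In the first round, query $x$ and $x'$. If both answers are below $2$, the bundle is now red, and we query the chain. Otherwise, every cycle through the chain has an edge of weight at least $2$ outside the chain. So the chain is now blue, and we query the bundle.
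\end{proof}

\begin{theorem}\label{thm:tight-eps}
For every $m\ge2$, there is a graph in which $k=3m$ queries in two rounds guarantee regret at most $m$, while every set $Q$ with $|Q|<k(m-1)/3$ has $\rho(Q)\ge m+1$.
\end{theorem}

For $\eps<1/2$, take $m=\lceil1/\eps\rceil-1$. Then regret $(1+\eps)\delta_k$ requires $\Omega(k/\eps)$ non-adaptive queries. In particular, no constant multiple of $k$ queries achieves regret $\delta_k$ on all graphs.

\begin{proof}
Arrange $m$ gadgets in a ring, by identifying the terminal $t_i$ with $s_{i+1}$, indices modulo $m$. Each chain $C_i$ has $m^2$ edges, and each bundle $P_i$ has $m$ edges.

\emph{Two rounds.}
Query the $2m$ long edges. Let $H$ be the set of gadgets in which both answers exceed $3$. If $H\ne\emptyset$, choose $j\in H$ and query $P_j$. Put $H':=H-j$, or $H':=\emptyset$ if $H=\emptyset$. We apply Lemma~\ref{lem:partition} to the remaining instance, in which the queried edges are trivial. Let $L$ consist of all chain edges and $R$ of all unqueried bundle edges.

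If $i\notin H$, every edge of $P_i$ has threshold at most $3$, so $\alpha(P_i)=0$. If $i\in H'$, then $\alpha(P_i)\le1$, because after one edge of $P_i$ is lowered to $3$, the others have threshold at most $3$. Hence $\alpha(R)\le|H'|$.

Let $D$ consist of one edge from each chain $C_i$ with $i\notin H'$. A cycle through an edge of $C_i$ contains all of $C_i$. If $i\in H'$, the cycle either uses $x_i'$ or runs around the ring, and in the latter case it uses $C_j$ or $x_j'$. Thus every cycle through an edge of $L\setminus D$ contains an edge of $D$ or a long edge of weight above $3$. Once $D$ is raised to $2$, all edges of $L\setminus D$ therefore have threshold at least $2$. Hence $\beta(L)=\beta(D)\le m-|H'|$, and the regret is at most $m$.

\emph{One round.}
Let $|Q|<m(m-1)$. Some bundle $P_j$ has two unqueried edges, and so does every chain. Give weight $5$ to the long edges of gadget $j$, weight $0$ to the other long edges, weight $1$ to the chain edges, and weight $4$ to the bundle edges.

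Let $B$ be any spanning tree. It omits at most one edge of each chain. So in each chain we can raise one unqueried edge of $B$ to $2$. We can also lower one unqueried edge of $P_j\setminus B$ to $3$. These changes do not affect the answers on $Q$.

For $\theta\in(1,2)$, the set $W_\theta$ connects all vertices except $z_j$. It misses the $m$ raised edges of $B$ and at least one edge of $B$ at $z_j$. Hence $r(W_\theta)-|B\cap W_\theta|\ge m$. For $\theta\in(3,4)$, the set $W_\theta$ is spanning and still misses the edges of $B$ at $z_j$. By~\ref{F3}, the regret of $B$ is at least $m+1$.
\end{proof}

\section{Shortest paths, matchings, and other set systems}\label{sec:beyond}

Outside matroids, there is no analogue of Theorems~\ref{thm:two} and~\ref{thm:main}. The following examples have $\delta_k=0$, so relaxing the regret by a factor does not help.

\begin{theorem}\label{thm:paths}
For every $j\ge0$, there is a series-parallel network with $\cO(2^j)$ arcs and non-negative intervals in which $2j+1$ adaptive queries always find a shortest $s$-$t$ path, while every admissible query has at least $2^j$ arcs. The same separation holds for minimum-weight perfect matchings in bipartite graphs.
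\end{theorem}

\begin{proof}
The network $G_0$ consists of a \defi{leaf arc} with interval $[0,1]$, in parallel with a trivial arc of length $1/2$. To build $G_{j+1}$, take two copies of $G_j$. Put each in series with a trivial arc of length $3$, and put the result in parallel with a \defi{switch arc} with interval $[0,5]$. Join these two networks in series, add a parallel trivial $s$-$t$ arc of length $5$, and divide all lengths by $5$. By induction, the $s$-$t$ distance always lies in $[0,1]$. Below we use the lengths before the division.

We claim that $2j+1$ adaptive queries determine a shortest path of $G_j$ and its length. For $G_0$, query the leaf arc. For $G_{j+1}$, query the two switch arcs. If both answers exceed $3$, the arc of length $5$ is a shortest path. Otherwise, a switch arc of length at most $3$ makes its copy of $G_j$ unnecessary, and we recurse in the other copy.

Now fix one of the $2^j$ leaf arcs $e$. At every level, give length $5$ to the switch arc of the copy that contains $e$, and length $0$ to the other switch arc. Then all shortest paths pass through the copy of $G_0$ that contains $e$. They all use $e$ if $e$ is at its lower endpoint, and they all avoid $e$ if it is at its upper endpoint. So every admissible query contains $e$.

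For matchings, we use the usual reduction. Split each inner vertex $v$ into $v^{\rm out}$ and $v^{\rm in}$, joined by a trivial edge of weight $0$. Keep only $s^{\rm out}$ and $t^{\rm in}$ for the terminals, and replace each arc $uv$ by the edge $u^{\rm out}v^{\rm in}$. Since the network is acyclic, perfect matchings correspond to $s$-$t$ paths of the same weight.
\end{proof}

This construction can be carried out with any non-matroid. A set system is \defi{equicardinal} if all its feasible sets have the same size. Let $U_{1,3}$ be the system of three singletons. The \defi{$2$-sum} of two disjoint systems along elements $a$ and $q$ has the feasible sets $(F_1\cup F_2)\setminus\{a,q\}$, where $F_i$ is feasible in the $i$-th system and exactly one of $a\in F_1$ and $q\in F_2$ holds.

\begin{theorem}\label{thm:converse}
Let $\cC$ be a class of non-empty equicardinal set systems that contains $U_{1,3}$ and is closed under isomorphism and $2$-sums. Exactly one of the following holds.
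\begin{enumerate}[label=(\roman*)]
\item Every member of $\cC$ is the family of bases of a matroid. In this case, $k$ adaptive queries that always find an optimal set can be replaced by $2k$ non-adaptive ones.
\item For every $j$, some instance on a member of $\cC$ is solved by $2j+1$ adaptive queries and has no admissible query of size less than $2^j$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:two}, it suffices to derive (ii) from a non-matroid $\cF\in\cC$. An equicardinal system is a family of bases if and only if every edge of its polytope joins two sets that differ by a single exchange~\cite{GGMS87}. So the polytope of $\cF$ has an edge $FF'$ with distinct elements $a,b\in F\setminus F'$ and an element $q\in F'\setminus F$.

Let $G$ be a series-parallel network with non-negative intervals. Consider an instance on a member of $\cC$ with one distinguished, unweighted element, its \defi{root}. Suppose that its non-trivial elements are the non-trivial arcs of $G$, with translated intervals. We say that it \defi{represents $G$ with offset $c$} if there are a feasible set $F^+$ and distinct feasible sets $F_P$, one for each $s$-$t$ path $P$, such that in every realization:
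\begin{itemize}
\item $F^+$ is the unique lightest feasible set that contains the root;
\item the lightest feasible sets that avoid the root are the sets $F_P$ with $P$ shortest, and their weight exceeds that of $F^+$ by $c$ plus the $s$-$t$ distance.
\end{itemize}
Adding a constant to all intervals adds the same constant to $c$, so any offset is available. Suppose that we attach a representation to an element $e$ of another system, by a $2$-sum along $e$ and the root. Up to a term common to all solutions, this gives $e$ the weight $c$ plus the distance.

We now represent every $G$ by induction. For a single arc, take $U_{1,3}$ with a root, the arc, and a heavy trivial element. For a parallel composition, attach representations with offset $0$ to two elements of $U_{1,3}$, and let the third be the root.

For a series composition, choose weights $u$ for which $F$ and $F'$ are the only optimal sets of $\cF$. Scale $u$ so that every other set is heavier by more than the sum of all upper endpoints in $G$. Attach the representations of the two parts to $a$ and $b$, with offsets $u_a$ and $u_b$. Let $q$ be the root, and give the remaining elements their weights in $u$. Then $F'$ is the unique lightest set of $\cF$ with $q$, and $F$ is the unique lightest set without $q$. The difference of their weights is $u_q$ plus the sum of the two distances, as required.

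Finally, represent $G_j$ and give the root a large trivial weight. Optimal sets now correspond bijectively to shortest paths, and Theorem~\ref{thm:paths} gives (ii).
\end{proof}

\section{Non-uniform query costs}\label{sec:costs}

Suppose now that querying $e$ costs $c_e$. The adaptivity gap is then unbounded, for the same reason as for order statistics~\cite{FMPOW03}.

\begin{observation}\label{obs:costs}
For every $n$, there is a uniform matroid with costs in $\{0,1\}$ in which an adaptive strategy always finds an optimal basis at cost at most $1$, while every admissible query costs $n$.
\end{observation}

\begin{proof}
We must pick $n$ out of $2n$ elements. There are $n$ free elements with interval $[0,2n+1]$, and $n$ elements of cost $1$ with intervals $[2i-1,2i]$ for $i=1,\dots,n$. The latter are all uncolored. After the free elements are queried, the sorted order is known except inside the intervals $[2i-1,2i]$. At most one of these intervals contains both the $n$-th and the $(n+1)$-st smallest weight, and we query its element.
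\end{proof}

For regret zero, the set $Q^*$ is a cheapest non-adaptive query under all non-negative costs~\cite{MS19,DMSV24}. For positive regret, the problem becomes hard.

\begin{theorem}\label{thm:hard}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm does the following. Given an instance on a transversal matroid, costs $c\in\{0,1\}^E$ and $\delta>0$, it returns a set $Q$ with $\rho(Q)\le|E|^{1/5}\delta$, and $c(Q)=0$ whenever some set of cost $0$ guarantees regret at most $\delta$.
\end{theorem}

\begin{proof}
Let $H$ be a graph on $\{1,\dots,n\}$ with independence number $a(H)$. Number the pairs $(v,b)\in\{1,\dots,n\}^2$ lexicographically by $i=1,\dots,n^2$. For each $i$, create a set $Y_i$ of $n^2+1$ elements, and let $Y:=\bigcup_iY_i$. For $i=(v,b)$, let $A_i$ be the union of $Y_i$ and of all sets $Y_{(u,b')}$ with $u>v$ and $uv\in E(H)$.

The elements of $Y$ are the unit vectors of a vector space. For each $i$, we add a vector $g_i$ with support $A_i$, using algebraically independent entries. This defines a transversal matroid with $\cO(n^4)$ elements. By genericity, a set that avoids $g_i$ spans $g_i$ if and only if it spans $A_i$. The elements of $Y$ have cost $0$ and interval $[0,2n^2+1]$. The element $g_i$ has cost $1$ and interval $[2i-1,2i]$. We claim that
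\begin{equation}\label{eq:hard}
n\,a(H)/2\ \le\ \rho(Y)\ \le\ n\,(a(H)+1)/2.
\end{equation}

For the upper bound, fix the weights on $Y$, and call $i$ \defi{open} if $g_i$ is uncolored in the remaining instance. For such $i$, the set $A_i$ is spanned by $g_1,\dots,g_{i-1}$ together with the elements of $Y$ of weight less than $2i$. It is not spanned if we use only those of weight at most $2i-1$. Consequently, $A_i$ is not contained in the union of the sets $A_{i'}$ with $i'<i$ open.

Suppose that a vertex $v$ has two open pairs, and let $i$ be the later one. All of $A_i\setminus Y_i$ is covered by the earlier pair, so $Y_i$ is not covered by earlier open pairs. Hence no neighbor $u<v$ has an open pair. The vertices with at least two open pairs therefore form an independent set, and there are at most $n\,a(H)+n$ open pairs. Apply Lemma~\ref{lem:partition} to the remaining instance, with $N=\{g_i\mid i\text{ open}\}$. This gives the upper bound.

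For the lower bound, fix a maximum independent set of $H$. Go through the pairs $i=(v,b)$ with $v$ in this set, in increasing order. Give weight $2i-1/2$ to all elements of $A_i$ that have no weight yet. By independence, these include all of $Y_i$. At the end, give weight $2n^2+1$ to the rest of $Y$. Each chosen $g_i$ now has threshold $2i-1/2$ in every realization. Indeed, it is spanned by $A_i$, while the other elements lighter than $2i-1/2$ avoid $Y_i$ and include fewer than $|Y_i|$ vectors outside $Y$.

Let $B$ be any basis. If a chosen $g_i$ lies in $B$, give it weight $2i$. For $\theta\in(2i-1/2,2i)$, it is then spanned by $W_\theta$ but lies in $B\setminus W_\theta$. If $g_i\notin B$, give it weight $2i-1$. For $\theta\in(2i-1,2i-1/2)$, it is then a coloop of $W_\theta$ that $B$ misses. In both cases, the integrand in~\ref{F3} is at least $1$ on an interval of length $1/2$. These intervals are disjoint, which proves~\eqref{eq:hard}.

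Run the supposed algorithm with $\delta=n(a+1)/2$ for $a=1,\dots,n$, and take the least $a$ for which its output has cost $0$. By~\eqref{eq:hard},
\[
a\le a(H)\le|E|^{1/5}(a+1).
\]
This approximates $a(H)$ within a factor $\cO(n^{4/5})$, which is NP-hard~\cite{Zuc07}.
\end{proof}

\section{Open Questions}

The number of non-adaptive queries needed for regret $(1+\eps)\delta_k$ lies between $\Omega(k/\eps)$ and $\cO(k/\eps^2)$, and we do not know its true order. We also do not know the best regret factor that $2k$ queries can guarantee.

Theorem~\ref{thm:hard} uses transversal matroids. For spanning trees with arbitrary query costs, it remains open whether cost and regret can both be approximated within constant factors of the best non-adaptive query.

Finally, our benchmark requires the regret bound to hold on every run. Does one round remain nearly optimal among randomized strategies that bound only the expected regret?

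\begin{thebibliography}{EHKMR08}

\bibitem[AL04]{AL04}
I.~Averbakh and V.~Lebedev.
Interval data minmax regret network optimization problems.
\emph{Discrete Appl. Math.} 138 (2004).

\bibitem[AV04]{AV04}
I.~D. Aron and P.~Van Hentenryck.
On the complexity of the robust spanning tree problem with interval data.
\emph{Oper. Res. Lett.} 32 (2004).

\bibitem[Cun85]{Cun85}
W.~H. Cunningham.
Optimal attack and reinforcement of a network.
\emph{J. ACM} 32 (1985).

\bibitem[DHKS26]{DHKS26}
H.~Diwan, L.~Hellerstein, S.~Khanna, and J.~Song.
Stochastic minimum spanning tree identification with binary weights.
arXiv:2610.40844, 2026.

\bibitem[DHMS25]{DHMS25}
H.~Diwan, L.~Hellerstein, N.~Megow, and J.~Schl\"oter.
Optimal verification of a minimum-weight basis in an uncertainty matroid.
arXiv:2512.17116, 2025.

\bibitem[DMSV24]{DMSV24}
C.~D\"urr, A.~Merino, J.~A. Soto, and J.~Verschae.
Set selection with uncertain weights: non-adaptive queries and thresholds.
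arXiv:2404.17214, 2024.

\bibitem[EHK16]{EHK16}
T.~Erlebach, M.~Hoffmann, and F.~Kammer.
Query-competitive algorithms for cheapest set problems under uncertainty.
\emph{Theoret. Comput. Sci.} 613 (2016).

\bibitem[EHKMR08]{EHKMR08}
T.~Erlebach, M.~Hoffmann, D.~Krizanc, M.~Mihal\'ak, and R.~Raman.
Computing minimum spanning trees with uncertainty.
\emph{STACS} 2008.

\bibitem[EHL21]{EHL21}
T.~Erlebach, M.~Hoffmann, and M.~S. de Lima.
Round-competitive algorithms for uncertainty problems with parallel queries.
\emph{STACS} 2021.

\bibitem[FMOOP07]{FMOOP07}
T.~Feder, R.~Motwani, L.~O'Callaghan, C.~Olston, and R.~Panigrahy.
Computing shortest paths with uncertainty.
\emph{J. Algorithms} 62 (2007).

\bibitem[FMPOW03]{FMPOW03}
T.~Feder, R.~Motwani, R.~Panigrahy, C.~Olston, and J.~Widom.
Computing the median with uncertainty.
\emph{SIAM J. Comput.} 32 (2003).

\bibitem[GGMS87]{GGMS87}
I.~M. Gelfand, R.~M. Goresky, R.~D. MacPherson, and V.~V. Serganova.
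Combinatorial geometries, convex polyhedra, and Schubert cells.
\emph{Adv. Math.} 63 (1987).

\bibitem[Gre73]{Gre73}
C.~Greene.
A multiple exchange property for bases.
\emph{Proc. Amer. Math. Soc.} 39 (1973).

\bibitem[Kah91]{Kah91}
S.~Kahan.
A model for data in motion.
\emph{STOC} 1991.

\bibitem[KZ06]{KZ06}
A.~Kasperski and P.~Zieli\'nski.
An approximation algorithm for interval data minmax regret combinatorial optimization problems.
\emph{Inform. Process. Lett.} 97 (2006).

\bibitem[Mei18]{Mei18}
J.~Mei{\ss}ner.
\emph{Uncertainty Exploration}.
PhD thesis, TU Berlin, 2018.

\bibitem[MS19]{MS19}
A.~Merino and J.~A. Soto.
The minimum cost query problem on matroids with uncertainty areas.
\emph{ICALP} 2019.

\bibitem[Sch03]{Sch03}
A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\bibitem[Zuc07]{Zuc07}
D.~Zuckerman.
Linear degree extractors and the inapproximability of Max Clique and Chromatic Number.
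\emph{Theory Comput.} 3 (2007).

\end{thebibliography}

\end{document}
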